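# A square-root law for translating dynamic constraints into temporal logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabalar, Diéguez, Schaub and Laferrière implement dynamic integrity constraints in Answer Set Programming by a translation that uses linearly many auxiliary atoms and rules. We show that a quadratic saving is possible and essentially optimal. Every dynamic constraint of size $n$ over finite traces has a strongly faithful temporal logic program of size $O(n)$ with $O(\sqrt n\log^2 n)$ auxiliary atoms. If no star mixes forward and backward steps, $O(\sqrt n)$ atoms suffice. Over a fixed alphabet, the same bounds hold for the number of rules. Conversely, some star-free constraints over growing alphabets need $\Omega(\sqrt n)$ auxiliary atoms in every program of linear size. Over a single atom, some need $\Omega(\sqrt n)$ atoms and rules together. For a fixed constraint and horizon $\lambda$, ground programs with linearly many rules need $\Theta(\sqrt\lambda)$ auxiliary atoms in the worst case. Our programs are disjunctive and not present-centered, and we show that present-centered programs cannot achieve the saving in atoms.

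## 1 Introduction

Anyone who doubts a long calculation can ask for a few subtotals and then recompute the stretch between two of them. If the result is wrong, some stretch reveals it, and one sheet of scratch paper serves for whichever stretch is chosen. Translations of formulas into logic programs are usually less frugal: they give every intermediate result an atom of its own.

This is how Cabalar et al. [4] implement Dynamic Equilibrium Logic over finite traces. They label the formulas in the Fischer–Ladner closure and define each label by temporal rules. Their solver accepts negated dynamic formulas, which serve as control theories that select among the plans of an action theory. Later treatments, through alternating automata [2] and meta-programming [11], are also built on the closure. All of them spend a number of auxiliary atoms per time point that is linear in the formula in the worst case.

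In what follows, we ask how many atoms and rules such a constraint really needs. We keep the target language of [4] and its requirement of strong faithfulness. Our contributions are these:

1. We translate every dynamic constraint of size $n$ into a program of linear size with $O(\sqrt n\log^2n)$ auxiliary atoms, or $O(\sqrt n)$ if no star mixes directions. Over a fixed alphabet, the number of rules obeys the same bounds.
2. We prove that $\Omega(\sqrt n)$ auxiliary atoms are needed at linear size when the alphabet may grow. Over a single atom, $\Omega(\sqrt n)$ atoms and rules together are needed at any size.
3. We determine the worst-case trade-off between auxiliary atoms and rules when a fixed constraint is grounded for a given horizon.

For (1), a stable model records the values of only about $\sqrt n$ labels. These cut the formula into about $\sqrt n$ parts, and the minimality check recomputes any one part on a shared workspace. The main difficulty is converse. With it, a false value can support itself along a cycle that runs through many parts and many time points, so that no single part sees an error. Section 3 shows how to exclude such cycles with ranks whose length does not depend on the horizon. For (2) and (3), Section 4 combines classical bounds on small-depth circuits with a counting argument. All proofs are in the appendix.

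## 2 Linear Dynamic Equilibrium Logic

We recall the logic from [3, 4], whose syntax extends that of [6] by converse. Formulas and path expressions over a finite alphabet $\mathcal A$ are given by

$$\varphi::=a\mid\bot\mid\top\mid[\rho]\varphi\mid\langle\rho\rangle\varphi,\qquad \rho::=\tau\mid\varphi?\mid\rho+\rho\mid\rho;\rho\mid\rho^*\mid\rho^-.$$

The other connectives are abbreviations: $\varphi\wedge\psi=\langle\varphi?\rangle\psi$, $\varphi\vee\psi=\langle\varphi?+\psi?\rangle\top$, $\varphi\to\psi=[\varphi?]\psi$ and $\neg\varphi=\varphi\to\bot$. Likewise, $\circ=\langle\tau\rangle$, $\widehat\circ=[\tau]$, $\bullet=\langle\tau^-\rangle$, $\Box=[\tau^*]$ and $\mathbf F=[\tau]\bot$.

Converse can be pushed inwards until it occurs only in $\tau^-$ [4, Proposition 1]. We assume this has been done and call $\tau$ and $\tau^-$ *steps*. The *size* of a formula is the number of nodes of its syntax tree, with steps as leaves and without sharing of subformulas.

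A *trace* $\mathbf T$ of length $\lambda\ge1$ is a sequence of sets of atoms $T_t$, for $t\in[0..\lambda)$. All traces are finite. An *HT-trace* is a pair $\mathbf M=\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H\le\mathbf T$, that is, $H_t\subseteq T_t$ for all $t$. Satisfaction in $\mathbf M$ is defined as follows.

- An atom holds at $t$ if it belongs to $H_t$. The constants have their usual meaning.
- The step $\tau$ relates $t$ to $t+1$, and $\varphi?$ relates $t$ to itself if $\varphi$ holds at $t$. The other path operators denote union, composition, reflexive transitive closure and inverse.
- $\langle\rho\rangle\varphi$ holds at $t$ if $\varphi$ holds at some $\rho$-successor of $t$.
- $[\rho]\varphi$ holds at $t$ if $\varphi$ holds at all $\rho$-successors of $t$, both in $\mathbf M$ and in $\langle\mathbf T,\mathbf T\rangle$.

A *model* satisfies a formula at time $0$. We write $\mathbf T\models\varphi$ if the *total* HT-trace $\langle\mathbf T,\mathbf T\rangle$ is a model of $\varphi$. Such a $\mathbf T$ is *stable* if no $\langle\mathbf H,\mathbf T\rangle$ with $\mathbf H<\mathbf T$ is a model. The set of stable traces is $\mathrm{DEL}(\varphi)$.

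A *dynamic constraint* is a formula $\neg\neg\varphi$, also written $\bot\leftarrow\neg\varphi$. Negations are evaluated on $\mathbf T$ alone. Hence $\mathrm{DEL}(\neg\neg\varphi\wedge\gamma)$ consists of the traces in $\mathrm{DEL}(\gamma)$ that satisfy $\varphi$.

A *temporal logic program* [5] is a finite set of initial rules $B\to A$, dynamic rules $\widehat\circ\Box(B\to A)$ and final rules $\Box(\mathbf F\to(B\to A))$. The body $B$ is a conjunction and the head $A$ a disjunction of literals $a,\neg a$. Dynamic rules may also use $\bullet a$ and $\neg\bullet a$. We write $\Box(B\to A)$ for an initial rule together with a dynamic one. The *size* of a program counts its rules and literal occurrences. A program is *present-centered* if $\bullet$ occurs in no head. Its atoms outside $\mathcal A$ are *auxiliary*.

**Definition 1 ([4]).** A program $P$ is *strongly faithful* for $\neg\neg\varphi$ if
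$$\mathrm{DEL}(\neg\neg\varphi\wedge\gamma)=\mathrm{DEL}(P\wedge\gamma)|_{\mathcal A}$$
for every dynamic formula $\gamma$ over $\mathcal A$.

**Definition 2.** A formula is *one-way* if no subexpression $\rho^*$ contains both $\tau$ and $\tau^-$ outside its tests.

Converse-free formulas, star-free formulas, and temporal formulas with past and future operators are all one-way.

## 3 Reduction to temporal logic programs

In this section, we establish the following result.

**Theorem 1 (Square-root normal form).** Let $\varphi$ be a dynamic formula of size $n\ge2$. There is a temporal logic program of size $O(n)$ that is strongly faithful for $\neg\neg\varphi$ and has

1. $O(\sqrt n)$ auxiliary atoms if $\varphi$ is one-way;
2. $O(\sqrt n\log^2n)$ auxiliary atoms in general.

If the number of distinct atoms in $\varphi$ is bounded by a constant, the same bounds hold for the number of rules.

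As a first step, we pass to classical logic. A *clause* is a disjunction of literals. Like a rule, it is initial, dynamic or final, and a dynamic clause may use $\bullet$.

**Definition 3.** Let $\Phi$ be a set of clauses over disjoint alphabets $\mathcal A$, $X$ and $Y$, and let $\mathbf T$ be a trace over $\mathcal A$. A *claim* is a trace $\mathbf X$ over $X$ of the same length. A *refutation* of $\mathbf X$ is a trace $\mathbf Y$ over $Y$ such that $\mathbf T\cup\mathbf X\cup\mathbf Y$ satisfies $\Phi$. We call $\Phi$ a *refuter* for $\varphi$ if, for all $\mathbf T$, we have $\mathbf T\models\varphi$ iff some claim has no refutation.

The saturation technique of Eiter and Gottlob [7] turns refuters into programs.

**Lemma 1.** A refuter $\Phi$ for $\varphi$ yields a strongly faithful program for $\neg\neg\varphi$ with $|X|+2|Y|+1$ auxiliary atoms. The program has one rule per clause, longer by one literal, and $O(|X|+|Y|+1)$ further rules of constant length.

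Next, we describe $\varphi$ by equations. Each occurrence of a subformula $\psi$ gets a label $\ell_\psi$. Each occurrence of a path expression $\rho$ gets three labels, which play the roles of the nullable, first and follow sets of Glushkov's construction [10]. Say that a run of $\rho$ *moves* if it takes at least one step. The intended meanings are as follows.

- $e_\rho$: there is a run of $\rho$ here that does not move.
- $c_\rho$: a run of $\rho$ that ends here can be continued to the target of the enclosing modality.
- $m_\rho$: a moving run of $\rho$ leads from here to a point where $c_\rho$ holds.

Table 1 attaches equations to the nodes of the syntax tree. Every label has exactly one defining equation.

| Node | Equations |
|---|---|
| $\psi\in\mathcal A\cup\{\top,\bot\}$ | $\ell_\psi=\psi$ |
| $\psi=\langle\rho\rangle\chi$ | $c_\rho=\ell_\chi,\quad \ell_\psi=m_\rho\vee(e_\rho\wedge c_\rho)$ |
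| $\psi=[\rho]\chi$ | $c_\rho=\neg\ell_\chi,\quad \ell_\psi=\neg(m_\rho\vee(e_\rho\wedge c_\rho))$ |
| $\rho=\tau$ | $e_\rho=\bot,\quad m_\rho=\circ c_\rho$ |
| $\rho=\tau^-$ | $e_\rho=\bot,\quad m_\rho=\bullet c_\rho$ |
| $\rho=\chi?$ | $e_\rho=\ell_\chi,\quad m_\rho=\bot$ |
| $\rho=\alpha+\beta$ | $e_\rho=e_\alpha\vee e_\beta,\quad m_\rho=m_\alpha\vee m_\beta,\quad c_\alpha=c_\rho,\quad c_\beta=c_\rho$ |
| $\rho=\alpha;\beta$ | $e_\rho=e_\alpha\wedge e_\beta,\quad m_\rho=m_\alpha\vee(e_\alpha\wedge m_\beta),\quad c_\alpha=m_\beta\vee(e_\beta\wedge c_\rho),\quad c_\beta=c_\rho$ |
| $\rho=\alpha^*$ | $e_\rho=\top,\quad m_\rho=m_\alpha,\quad c_\alpha=c_\rho\vee m_\alpha$ |

*Table 1. Equations, read classically at every time point.*

We arrange the labels in a sequence of *strata*. The labels of atoms and constants come first, one stratum each. Then we take the modalities from the innermost outwards. A modality contributes, in this order:

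1. the $e$-labels of its path expression outside tests, bottom-up, one stratum each;
2. a single stratum with all the corresponding $m$- and $c$-labels;
3. a stratum with its own $\ell$-label.

Fix a trace $\mathbf T$. A *cell* is a pair of a label and a time point. Once the lower strata have values, the right-hand side for a cell reduces to a constant or to a disjunction of cells of its own stratum. These cells are at most one time point away. The *canonical solution* takes the least solution in each stratum in turn.

**Lemma 2.** In the canonical solution, $(\ell_\psi,t)$ is true iff $\psi$ holds at $t$ in $\langle\mathbf T,\mathbf T\rangle$. If $\varphi$ is one-way, the dependencies between cells are acyclic.

As an example, take $\psi=\langle\rho\rangle q$ with $\rho=(p?;\tau)^*$. The equations amount to $m_\rho=p\wedge\circ(q\vee m_\rho)$ and $\ell_\psi=m_\rho\vee q$, and have one solution. Now take $\rho=\alpha^*$ with $\alpha=\tau+\tau^-$, on a trace of length two without $q$. Here there is also a spurious solution, in which $m_\alpha$ and $c_\alpha$ are true at both time points and support each other.

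We now cut the formula. Let $h=\lceil\sqrt n\rceil$. As long as the remaining syntax tree has a proper subtree with at least $h$ nodes, detach a minimal one. This gives at most $h+1$ connected *parts*, each with fewer than $2h$ nodes. The labels of the top node of each part are *ports*, and all other labels are *inner*. There are $O(h)$ ports, and $\ell_\varphi$ is one of them.

An equation belongs to the part of the node to which it is attached. An inner label occurs in the equations of only one part. A port occurs in at most two, and is *owned* by the part that contains its defining equation.

Let $Z$ assign truth values to the port cells. The *evaluation from $Z$* reads ports from $Z$ and takes the least solution of the inner labels' equations, stratum by stratum. For a port $\kappa$, let $F(Z)(\kappa,t)$ be the resulting value of the right-hand side of its equation at $t$. This value can be computed within the part that owns $\kappa$. Let $Z^\circ$ be the restriction of the canonical solution to the ports.

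**Lemma 3.** We have $F(Z^\circ)=Z^\circ$, and for one-way $\varphi$ there is no other fixpoint. If $Z$ agrees with $Z^\circ$ below a stratum $\Sigma$, then the evaluation from $Z$ is canonical below $\Sigma$. For such $Z$, the values of $F(Z)$ on $\Sigma$ are a monotone function of those of $Z$ on $\Sigma$.

All parts can be evaluated by one small set of clauses.

**Lemma 4 (Shared evaluator).** There is a clause set of size $O(n)$ whose variables include a selector $u_i$ for each part $i$, and variables $z_\kappa,f_\kappa$ for each port $\kappa$, with the following properties.

1. For all $\mathbf T$, $Z$ and $i$, some solution extends $\mathbf T$, has $z=Z$ and makes $u_i$ true.
2. In every solution, exactly one $u_i$ holds, the same at all times, and $f_\kappa(t)=F(z)(\kappa,t)$ for every $t$ and every port $\kappa$ owned by part $i$.

It has $O(h)$ variables outside $\mathcal A$ if $\varphi$ is one-way, and $O(h\log^2n)$ in general. If $\varphi$ has boundedly many distinct atoms, the same bounds hold for the number of clauses.

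A claim contains a variable $x_\kappa$ for each port. It is open to two objections.

- **(O1)** The variable for $\ell_\varphi$ is false at time $0$.
- **(O2)** $F(x)(\kappa,t)\ne x_\kappa(t)$ for some port cell $(\kappa,t)$.

These suffice for one-way formulas. In general, we must also exclude spurious fixpoints. A claim cannot number its cells in order of derivation, since such numbers grow with $\lambda$. We let it use a separate scale of ranks in each block of time, and spread over the block a table that converts this scale to the next.

Let $N\le3n$ be the number of labels, let $L=2N$, and let $K$ be the least power of two with $K\ge N(L+2)$. The *blocks* are $B_j=[jL..(j+1)L)\cap[0..\lambda)$, for $j<J=\lceil\lambda/L\rceil$. At each time $t$, the claim now also gives, in binary:

- a *rank* $r_\kappa(t)\in[0..K)$ for every port $\kappa$;
- one *link* $(\mu(t),\nu(t))\in[0..K)^2$.

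A link in $B_j$ says that rank $\mu(t)$ on scale $j$ is rank $\nu(t)$ on scale $j+1$. Call a list of pairs *sorted* if any two consecutive pairs are equal or increase strictly in both components. We add two objections.

- **(O3)** The links in some block are not sorted.
- **(O4)** There are *thresholds* $\theta_0,\dots,\theta_J\in[0..K]$ and a port cell $(\kappa,t)$, with $t\in B_j$, such that:
  - (a) $\mu(t')<\theta_i$ iff $\nu(t')<\theta_{i+1}$, for all $i<J$ and $t'\in B_i$;
  - (b) $x_\kappa(t)$ is true and $r_\kappa(t)=\theta_j$;
  - (c) $F(Z)(\kappa,t)$ is false. Here $Z$ results from $x$ by making false every cell $(\kappa',t')$ such that $\kappa'$ is in the stratum of $\kappa$ and $r_{\kappa'}(t')\ge\theta_i$, where $t'\in B_i$.

Thus (O4) says that some true cell does not follow from the cells ranked below it. Raising it requires evaluating just one part and remembering just two thresholds at a time.

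**Lemma 5.** $\mathbf T\models\varphi$ iff some claim is open to none of (O1)–(O4). For one-way $\varphi$, the same holds with (O1) and (O2) alone, without ranks and links.

Theorem 1 follows by writing the objections as clauses and applying Lemma 1.

## 4 Lower bounds

Our lower bounds need faithfulness in only one context. Let $\gamma_0=\bigwedge_{a\in\mathcal A}\Box(a\vee\neg a)$, and say that $P$ *accepts* the traces in $\mathrm{DEL}(P\wedge\gamma_0)|_{\mathcal A}$. A strongly faithful program for $\neg\neg\varphi$ accepts exactly the traces that satisfy $\varphi$.

**Theorem 2.** For each $n$, there are star-free formulas $\varphi_n$ and $\psi_n$ of size $O(n)$, over $n$ atoms and one atom respectively, with the following properties. Let $P$ be a temporal logic program with $k$ auxiliary atoms and $s$ rules.

1. If, among the traces of length two, $P$ accepts exactly those satisfying $\varphi_n$, then
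$$(k+1)^2\log(2+s/n)=\Omega(n).$$
2. If, among all sufficiently long traces, $P$ accepts exactly those satisfying $\psi_n$, then
$$(k+1)(s+1)=\Omega(n).$$

**Corollary 1.** For strongly faithful translations of one-way constraints of size $n$, the following hold in the worst case.

1. With programs of linear size, $\Theta(\sqrt n)$ auxiliary atoms are necessary and sufficient. With programs of polynomial size, $\Omega(\sqrt{n/\log n})$ are necessary.
2. Over a fixed nonempty alphabet, the least total number of auxiliary atoms and rules is $\Theta(\sqrt n)$.

For arbitrary constraints, both $\Theta$-bounds hold up to a factor $O(\log^2 n)$.

The same law governs the horizon. For given $\lambda$, a *ground program* is a propositional program, with rules $B\to A$ as above, over $\mathcal A\times[0..\lambda)$ and auxiliary atoms. Strong faithfulness then refers to propositional contexts over $\mathcal A\times[0..\lambda)$. Instantiating a temporal program creates $\lambda$ copies of each auxiliary atom, which is far more than needed.

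**Theorem 3.** Fix a dynamic formula $\varphi$. For all $1\le b\le\lambda$, the constraint $\neg\neg\varphi$ has a strongly faithful ground program with $O(\sqrt{\lambda/b})$ auxiliary atoms and $\lambda2^{O(b)}$ rules, where the constants depend on $\varphi$.

Conversely, for one fixed converse-free formula over one atom, every strongly faithful ground program with $k$ auxiliary atoms and $s$ rules satisfies $(k+1)^2\log(2+s/\lambda)=\Omega(\lambda)$.

So the worst case is $\Theta(\sqrt\lambda)$ auxiliary atoms with linearly many rules, and $\Theta(\sqrt{\lambda/\log\lambda})$ with polynomially many.

Finally, two further properties considered in [4] each rule out the saving in atoms.

**Proposition 1.** Let $\varphi=\Box((p\to[\tau^n]p)\wedge(\neg p\to[\tau^n]\neg p))$, which has size $O(n)$. A program $P$ has at least $n-1$ auxiliary atoms in each of these cases:

1. its HT-models, restricted to $\{p\}$, are exactly those of $\neg\neg\varphi$;
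2. it is present-centered and strongly faithful for $\neg\neg\varphi$.

## 5 Discussion

We have shown that labelling the whole closure is quadratically wasteful for dynamic constraints. The saving comes from the minimality check, which quantifies universally over entire traces. Proposition 1 shows that it is unavailable to translations that preserve HT-models, and to the present-centered programs used in incremental solving. Our results concern succinctness, and we make no claim about solver performance.

We have not relied on the normal form theorem of [4], because its translation needs care when a star can return to its starting point. For $\gamma=\langle(\top?)^*\rangle q$, it yields $\ell_\gamma\leftrightarrow q\vee\ell_\alpha$ and $\ell_\alpha\leftrightarrow\ell_\gamma$, and fixes $\ell_\gamma$ only in the last state. On a trace of length two without $q$, both labels can therefore be true initially. Our distinction between moving and non-moving runs removes such loops, and the ranks remove those caused by converse.

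Several ingredients are classical. Guessing intermediate values and checking them universally goes back to Nepomnjaščiĭ [15] and to Valiant's depth reduction [18]. Hecher and Kiesel [13] use saturation with pointers to reduce structural parameters of propositional programs. Ranks as certificates of foundedness are standard in Answer Set Programming [14], and Geffert and Okhotin [9] use local orderings to simulate two-way alternating automata. Our evaluator uses such orderings inside one part. The links and thresholds extend the check across parts without ever ranking all labels of a time point at once.

The closest lower bound we know is that of Emdin et al. [8]: a CNF encoding of parity of polynomial size needs $\Omega(n/\log n)$ auxiliary variables. Stable models have one more quantifier. Our bound accordingly adapts the standard argument for depth-four circuits [12, 17], keeping separate track of atoms and rules. To our knowledge, no earlier translation of dynamic constraints achieves square-root bounds.

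Two questions remain open. The first is whether the logarithmic factors are needed when stars mix directions. The second concerns auxiliary atoms alone. Theorem 2(1) uses a growing alphabet and short traces, while Theorem 2(2) counts atoms and rules together. We do not know whether far fewer than $\sqrt n$ atoms suffice over a fixed alphabet if polynomially many rules are allowed.

## Appendix: Proofs

We use four published results.

- **Universal graphs [1].** For every $M$, there is a graph with $O(M)$ vertices and degree bounded by an absolute constant that contains, as a subgraph, every tree with at most $M$ vertices and degree at most three.
- **Permutation networks [19].** If $M$ is a power of two, a fixed network of $O(M\log M)$ two-input switches realizes every permutation of $M$ inputs.
- **Switching lemma [12; 16, §4.4].** Leave each variable free with probability $\varepsilon$, and otherwise fix it uniformly at random, independently. A DNF of width $w$ then has decision-tree depth at least $d$ with probability at most $(5\varepsilon w)^d$.
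- **Isolated solutions [17].** A CNF of width $d$ in $M$ variables has at most $2^{M-M/d}$ solutions that have no other solution at Hamming distance one.

**Proof of Lemma 1.** The auxiliary atoms are those of $X$, atoms $y,\bar y$ for each $y\in Y$, and an atom $w$. For $x\in X$ and $y\in Y$, the program $P$ contains

$$\Box(x\vee\neg x),\quad\Box(y\vee\bar y),\quad\Box(w\to y),\quad\Box(w\to\bar y),$$
$$\widehat\circ\Box(\bullet w\to w),\quad\widehat\circ\Box(w\to\bullet w),\quad\neg w\to\bot.$$

Each clause gives a rule of the same kind with $w$ in its head. A literal $y$ of the clause puts $\bar y$ in the body, and $\neg y$ puts $y$ in the body. For $a\in\mathcal A\cup X$, a literal $a$ puts $\neg a$ in the body, and $\neg a$ puts $\neg a$ in the head. Literals with $\bullet$ are treated alike.

The total models of $P$ are exactly the traces $\mathbf S$ that consist of some $\mathbf T$, some claim $\mathbf X$, and all of $w,y,\bar y$ at every time. For such $\mathbf S$, we have two facts.

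(a) If $\mathbf H\le\mathbf S$ agrees with $\mathbf S$ outside $\mathcal A$, then $\langle\mathbf H,\mathbf S\rangle$ is a model of $P$. Indeed, every rule that mentions $\mathcal A$ has $w$ in its head.

(b) $P$ has a model $\langle\mathbf H,\mathbf S\rangle$ with $\mathbf H<\mathbf S$ and $\mathbf H|_{\mathcal A}=\mathbf T$ iff $\mathbf X$ has a refutation.

To see (b), note that such an $\mathbf H$ agrees with $\mathbf S$ on $X$. It contains $w$ nowhere, since otherwise $\mathbf H=\mathbf S$. So at each relevant time, the rule of each clause has a false body literal or a true head literal other than $w$. As $\bar y\notin H_t$ implies $y\in H_t$, the corresponding literal of the clause is true in $\mathbf T\cup\mathbf X\cup\mathbf H|_Y$. Conversely, given a refutation $\mathbf Y$, take $H_t=T_t\cup X_t\cup Y_t\cup\{\bar y\mid y\notin Y_t\}$.

If $\mathbf S$ is stable for $P\wedge\gamma$, then $\mathbf T$ is stable for $\gamma$ by (a). By (b), $\mathbf X$ has no refutation, so $\mathbf T\models\varphi$. Conversely, let $\mathbf T$ be stable for $\gamma$ and satisfy $\varphi$. Form $\mathbf S$ from a claim without refutation. Every model $\langle\mathbf H,\mathbf S\rangle$ of $P\wedge\gamma$ has $\mathbf H|_{\mathcal A}=\mathbf T$, and hence $\mathbf H=\mathbf S$ by (b). ∎

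**Proof of Lemma 2.** We proceed by induction on subformulas. Consider a modality whose tests and argument have correct $\ell$-labels. Its $e$-labels are correct by a direct induction. For a set $C$ of time points, let $M_\rho(C)$ be the set of points from which a moving run of $\rho$ leads into $C$.

We show by induction on $\rho$ that, if $c_\rho$ is fixed to $C$, the least solution of the equations within $\rho$ has $m_\rho=M_\rho(C)$. Steps, tests and sums are immediate.

- For $\alpha;\beta$, the label $c_\alpha$ holds where some run of $\beta$ leads into $C$. A moving run of $\alpha;\beta$ either moves in $\alpha$, or does not move in $\alpha$ and moves in $\beta$. These are the two disjuncts of $m_\rho$.
- For $\alpha^*$, the label $m_\alpha$ is the least set $D$ with $D=M_\alpha(C\cup D)$. It holds where a nonempty sequence of moving runs of $\alpha$ leads into $C$. This set is $M_{\alpha^*}(C)$, since iterations that do not move can be dropped.

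The equations for $\ell_\psi$ are now correct, because box and diamond are dual on total traces.

For the second statement, a cycle of dependencies must lie in one stratum of $m$- and $c$-labels. Dependencies there are of four kinds:

1. the $m$-label of a node depends on that of a child;
2. the $c$-label of a node depends on that of its parent;
3. the $m$-label of a step depends on its $c$-label at an adjacent time;
4. $c_\alpha$ depends on $m_\beta$ at a node $\alpha;\beta$, or on $m_\alpha$ at a node $\alpha^*$.

The first two kinds form no cycle, so every cycle uses both kind 3 and kind 4. Choose a dependency of kind 4 on the cycle whose node $\pi$ is closest to the root. The cycle can leave the proper descendants of $\pi$ only through $c_\pi$. It would then need a dependency of kind 4 above $\pi$, so it never leaves them.

If $\pi=\alpha;\beta$, the cycle enters $\beta$ and cannot return to $\alpha$. Thus $\pi$ is a star. If $\varphi$ is one-way, all steps on the cycle have the same direction, and it cannot return to its starting time. ∎

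For a cell $v$, let $\delta(v)$ be the round in which it becomes true in the least fixpoint iteration of its stratum. Let $\delta(v)=\infty$ if $v$ is false in the canonical solution. We use the following fact:

$(*)$ The right-hand side for a canonically true cell $v$ reduces to the constant true, or has a disjunct $v'$ with $\delta(v')<\delta(v)$.

**Proof of Lemma 3.** The evaluation on a stratum depends only on the values of $Z$ on that stratum and below. For fixed lower strata, the dependence is monotone.

We show by induction on strata that the evaluation from $Z^\circ$ is canonical. The canonical values solve the inner equations, so the least solution lies below them. By $(*)$ and induction on $\delta$, it also contains every canonically true inner cell. This proves all statements except uniqueness.

A fixpoint of $F$, together with its evaluation, solves the whole system. For one-way $\varphi$, that solution is unique by Lemma 2. ∎

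**Lemma 6.** Let $\Lambda_0,\dots,\Lambda_{J-1}$ be sorted lists of pairs from $[0..K)^2$, for any $J$ and $K$. There are strictly increasing maps $g_0,\dots,g_J:[0..K)\to\mathbb Q$ with $g_j(\mu)=g_{j+1}(\nu)$ for all $(\mu,\nu)$ in $\Lambda_j$.

**Proof.** Start with the identity. Given $g_j$, sortedness makes $\nu\mapsto g_j(\mu)$ a well-defined, strictly increasing partial map. It extends to $[0..K)$ because $\mathbb Q$ is dense and has no endpoints. ∎

A *local condition* is a Boolean condition on boundedly many variables at two adjacent times, with values beyond the ends read as false. Requiring it at all times takes $O(1)$ clauses of constant length. Hence a circuit over two adjacent times costs one variable and $O(1)$ clauses per gate.

**Proof of Lemma 4.** *Selectors.* We require the $u_i$ to be constant in time, with exactly one of them true. A circuit with $O(h)$ gates checks this.

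*Registers.* A part, extended by the children of its nodes, is a tree with fewer than $4h$ nodes and degree at most three. Embed each of these trees into one universal graph $U$ with $O(h)$ vertices. Give every vertex four variables, called *registers*, for $\ell,e,m,c$. Each label that occurs in the equations of part $i$ thereby gets a register of its own for that part. Let $\Phi_i$ express these local conditions:

- the register of each port $\kappa$ occurring in part $i$ equals $z_\kappa$;
- the registers satisfy the equations of the inner labels of part $i$;
- for each port $\kappa$ owned by part $i$, $f_\kappa$ equals the right-hand side of its equation.

For one-way $\varphi$, the inner equations have a unique solution by Lemma 2, so $\Phi_i$ computes $F(z)$ on the owned ports.

*Leastness.* For general $\varphi$, give each register $R$ two numbers $R^-$ and $R^+$ of $O(\log n)$ bits at every time. We require that, at each time, the pairs $(R^-,R^+)$ can be arranged into a sorted list. To check this, pad the registers to a power of two, send the pairs through a permutation network with free switch variables, and compare neighbours. This takes $O(h\log^2n)$ gates.

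Lemma 6 then gives each $(R,t)$ a rational height $g_t(R^-(t))=g_{t+1}(R^+(t))$. Heights at equal or adjacent times can be compared by comparing the corresponding numbers. We add variables for these comparisons for all pairs of registers at distance at most two in $U$. This takes $O(h\log n)$ gates.

Now add to $\Phi_i$ one local condition for each inner label. It says that, if a cell of this label is true, its right-hand side stays true when all inner cells of the same stratum that do not have smaller height are read as false.

By induction on strata and heights, every solution satisfying these conditions is the least one. Conversely, the evaluation from $Z$ satisfies them with suitable numbers. Assign to each inner cell its round in this evaluation, and assign $\infty$ to false cells and to all other registers. Let $R^-(t)$ count the register cells at times $t-1,t$ with a smaller round than $(R,t)$, and let $R^+(t)$ count those at times $t,t+1$. Listing the pairs by round sorts them, and the comparisons agree with the order of rounds.

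*Sharing clauses.* It remains to activate $\Phi_i$ only when $u_i$ holds. The condition for an inner label is determined by the type of its node, the vertices that host this node and its children, and which of the labels involved are ports. Since $U$ has bounded degree, there are $O(1)$ such conditions per vertex, apart from those that mention an atom of $\mathcal A$. There are also $O(1)$ conditions per port. Thus $\bigcup_i\Phi_i$ has only $O(h)$ distinct clauses that do not mention $\mathcal A$. For each such clause $C$, we use
$$C\vee\bigvee_{i\,:\,C\notin\Phi_i}u_i.$$
Their total size is $O(h^2)=O(n)$.

If $\varphi$ has boundedly many distinct atoms, only $O(h)$ distinct clauses mention $\mathcal A$, and we treat them in the same way. Otherwise, we use $C\vee\neg u_i$ for each such $C\in\Phi_i$, which costs $O(1)$ per leaf of $\varphi$. The circuits above are common to all parts and have size $O(h\log^2n)=O(n)$. ∎

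**Proof of Lemma 5.** The one-way case follows from Lemmas 2 and 3. We treat the general case.

*From right to left.* Suppose that a claim is open to no objection. By (O1) and Lemma 2, it suffices to show $x=Z^\circ$. Otherwise, let $\Sigma$ be the lowest stratum on which they differ. By Lemma 3, the evaluation from $x$ is canonical below $\Sigma$. By (O2), $x$ and its evaluation solve the equations of $\Sigma$. Hence $x\ge Z^\circ$ on $\Sigma$.

By (O3), Lemma 6 applies to the links. Give a port cell $(\kappa',t')$ with $t'\in B_i$ the height $g_i(r_{\kappa'}(t'))$. Among the port cells of $\Sigma$ that are true in $x$ and false in $Z^\circ$, choose $(\kappa,t)$ of least height $\zeta$. Put
$$\theta_i=|\{r\in[0..K)\mid g_i(r)<\zeta\}|.$$
Then $r<\theta_i$ iff $g_i(r)<\zeta$, which gives (O4)(a) and (b).

Let $Z$ be as in (O4)(c). Every cell of $\Sigma$ that is true in $Z$ is true in $x$ and has height below $\zeta$. So $Z\le Z^\circ$ on $\Sigma$, and $Z=Z^\circ$ below $\Sigma$. Lemma 3 gives $F(Z)(\kappa,t)\le Z^\circ(\kappa,t)$, and the latter is false. Thus (O4) applies, a contradiction.

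*From left to right.* Let $\mathbf T\models\varphi$ and take $x=Z^\circ$. This excludes (O1) and (O2).

For $j<J$, let $W_j$ consist of all cells, inner ones included, whose time lies in $[jL-1..(j+1)L]$. For $v\in W_j$, put
$$\mathrm{rk}_j(v)=|\{v'\in W_j\mid\delta(v')<\delta(v)\}|<K.$$
For $t\in B_j$, set $r_\kappa(t)=\mathrm{rk}_j(\kappa,t)$.

If $j+1<J$, then $W_j\cap W_{j+1}$ has $2N=|B_j|$ cells. As the links of $B_j$, list their pairs $(\mathrm{rk}_j(v),\mathrm{rk}_{j+1}(v))$ in order of $\delta(v)$. In the last block, let all links be $(0,0)$. These lists are sorted, which excludes (O3).

Now take any thresholds and any cell $(\kappa,t)$ that satisfy (O4)(a) and (b). Let $\Sigma$ be the stratum of $\kappa$, and let $Z$ be as in (c). Call $v\in W_i$ *low* if $\mathrm{rk}_i(v)<\theta_i$. Only consecutive sets $W_i$ overlap, and each common cell has a link. So by (a), being low does not depend on $i$.

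A cell with time in $B_i$ lies in $W_i$ together with all its disjuncts. Therefore, if $v$ is low or $v=(\kappa,t)$, every disjunct of $v$ with smaller $\delta$ is low.

The evaluation from $Z$ is canonical below $\Sigma$. By induction on $\delta$, it makes true every low, canonically true cell of $\Sigma$. For port cells this is the definition of $Z$. For inner cells it follows from $(*)$ and the previous paragraph. Applying $(*)$ once more, to $(\kappa,t)$, shows that $F(Z)(\kappa,t)$ is true. So (c) fails. ∎

**Proof of Theorem 1.** We express each objection by a clause set with its own variables in $Y$. Objection (O1) is one initial clause.

For (O2) and (O4), take the evaluator of Lemma 4 and a marker $d_\kappa$ for each port. We require that some marker holds at some time, using a variable that accumulates their disjunction and must be true at the end. We also require $d_\kappa\to u_i$, where part $i$ owns $\kappa$. For (O2), add $z_\kappa\leftrightarrow x_\kappa$ and $d_\kappa\to(f_\kappa\ne x_\kappa)$ for all ports.

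For (O3) and (O4), a binary counter modulo $L$ identifies the block boundaries. For (O3), a circuit compares consecutive links within a block, and a further variable accumulates violations.

For (O4), two numbers hold $(\theta_j,\theta_{j+1})$ throughout $B_j$, and the second is copied to the first at each boundary. Selectors that are constant in time choose exactly one of the $O(h)$ strata that contain ports, and $d_\kappa$ forces the stratum of $\kappa$. Circuits check (a) and compute $z=Z$ from $x$, the ranks, the current threshold and the chosen stratum. At marked cells, we require (b) and $\neg f_\kappa$. All this takes $O(h\log n)$ gates besides the evaluator.

Finally, give each objection a variable that is constant in time, add its negation to all clauses of that objection, and require one of these variables to hold. For one-way formulas, omit (O3) and (O4). By Lemmas 4 and 5, the result is a refuter for $\varphi$.

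The refuter has size $O(n)$. It has $O(h)$ variables in $X\cup Y$ in the one-way case, and $O(h\log^2n)$ in general. For boundedly many atoms, its number of clauses obeys the same bounds. Lemma 1 concludes the proof. ∎

**Lemma 7.** Let $Q$ be a set of size $k$. Suppose that the parity of $M$ variables equals
$$\bigvee_{X\subseteq Q}\Big(\neg D_{X,X}\wedge\bigwedge_{Y\subsetneq X}D_{X,Y}\Big),\tag{1}$$
where each $D_{X,Y}$ is a disjunction of some of $s$ fixed conjunctions of literals. Then $M=O((k+1)^2\log(2+s/M))$.

**Proof.** Discard contradictory conjunctions. Let $w=\lceil\log_{3/2}(2+6s/M)\rceil$, and call a conjunction *wide* if it has more than $w$ distinct literals.

Independently make each variable free, true or false, each with probability $1/3$. The expected number of wide conjunctions that are not falsified is at most $s(2/3)^w\le M/6$. So for some outcome, the free variables outnumber these conjunctions by at least $M/6$. Go through these conjunctions and falsify each one that is not yet constant by fixing one more variable. At least $M/6$ variables stay free, and every $D_{X,Y}$ now has width at most $w$.

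Apply the switching lemma with $\varepsilon=1/(10w)$ and $d=2k+2$. There are $3^k$ formulas $D_{X,Y}$, so the probability that some of them has decision-tree depth at least $d$ is at most $3^k2^{-d}\le1/4$. A binomial variable reaches the floor of its mean with probability at least $1/2$. Hence some restriction leaves $M'\ge\lfloor M/(60w)\rfloor$ variables free and turns every $D_{X,Y}$, and its negation, into a CNF of width at most $d$.

Now (1) is a disjunction of $2^k$ such CNFs, and it computes the parity of $M'$ variables or its complement. All solutions of these CNFs are isolated. If $M'\ge1$, we get $2^{M'-1}\le2^k2^{M'-M'/d}$. Thus $M'\le2(k+1)^2$, and the bound follows. ∎

Acceptance by a ground program with $s$ rules and auxiliary atoms $Q$ has the form (1). Indeed, the context $\gamma_0$ forces $\mathbf H$ to agree with $\mathbf T$ on the non-auxiliary atoms. The pair $\langle\mathbf T\cup Y,\mathbf T\cup X\rangle$ violates a rule iff two conditions hold:

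- the non-auxiliary literals of the body are true in $\mathbf T$, and those of the head are false;
- $\langle Y,X\rangle$ violates the rule that remains when these literals are deleted.

The first condition is a conjunction of literals that depends only on the rule. Let $D_{X,Y}$ be the disjunction of these conjunctions over the rules that meet the second condition. Then (1) says that some $\mathbf T\cup X$ is a total model with no smaller model.

**Proof of Theorem 2.** For the first part, let
$$\varphi_n=\langle\rho_1;\dots;\rho_n\rangle\mathbf F,\qquad\rho_i=(\neg p_i)?+\big(p_i?;(\tau+\tau^-)\big).$$
On a trace of length two with $T_0=T_1$, the expression $\rho_i$ changes the time point iff $p_i\in T_0$. So $\varphi_n$ holds iff $|T_0|$ is odd. Instantiating $P$ for length two gives $s$ ground rules and $2k$ auxiliary atoms. Identify the two copies of each $p_i$ in the corresponding expression (1), and apply Lemma 7.

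For the second part, consider the $2^n$ formulas $\langle l_1?;\tau;l_2?;\dots;\tau;l_n?\rangle\top$ with $l_i\in\{p,\neg p\}$. No program is correct for two of them on all sufficiently long traces.

Up to renaming auxiliary atoms, a rule is given by its kind and two sets of literals out of $4(k+1)$. Hence there are at most $2^{10(k+1)s}$ programs with $k$ auxiliary atoms and $s$ rules. At most $n^22^{n/2}$ programs therefore have $(k+1)(s+1)\le n/20$. For $n>16$, this is less than $2^n$, so one of the formulas can serve as $\psi_n$. ∎

Corollary 1 follows from Theorems 1 and 2, since star-free formulas are one-way.

**Proof of Theorem 3.** The solutions of a clause set form a regular language. Since $\varphi$ has a refuter, the traces satisfying $\varphi$ also form one, by closure under projection and complement. Take a deterministic automaton for it whose number of states is a power of two.

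Let $g=\lceil\sqrt{\lambda/b}\rceil$. Split $[0..\lambda)$ into $g$ segments, each made of $g$ chunks of length at most $b$, some possibly empty. A claim consists of states $x_0,\dots,x_g$. A refutation consists of states $y_0,\dots,y_g$ and selectors $u_0,\dots,u_g$, at least one of them true, subject to these conditions.

- If $u_0$ holds, then $x_0$ is not the initial state or $x_g$ is not accepting.
- If $u_i$ holds for $i\ge1$, then $y_0=x_{i-1}$ and $y_g\ne x_i$. Moreover, each $y_j$ with $j\ge1$ is the state reached from $y_{j-1}$ on chunk $j$ of segment $i$.

A claim has no refutation iff it lists the states of an accepting run at the segment boundaries. There are $O(g)$ variables besides the trace, and $O(g^2)$ conditions on $O(b)$ variables each. This gives $\lambda2^{O(b)}$ clauses. The construction of Lemma 1, at a single time point and over the alphabet $\mathcal A\times[0..\lambda)$, yields the program.

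For the lower bound, let $\alpha=((\neg p)?;\tau)^*$ and $\beta=p?;\tau$. The formula
$$\big\langle\alpha;(\beta;\alpha;\beta;\alpha)^*;\big(p?+(\beta;\alpha;(\neg p)?)\big)\big\rangle\mathbf F$$
says that $p$ holds at an odd number of time points. Apply Lemma 7 with $M=\lambda$. ∎

**Proof of Proposition 1.** In the first case, call a trace over the atoms of $P$ *good* if it is a total model of $P$. In the second, call it good if it is stable for $P\wedge\gamma_0$. In both cases, the restrictions of good traces to $\{p\}$ are exactly the traces that satisfy $\varphi$.

For a fixed length, being good is a conjunction of conditions on pairs of consecutive states. This is clear in the first case. In the second, suppose that $\langle\mathbf H,\mathbf S\rangle$ is a model and that $t$ is the first time with $H_t\ne S_t$. Since heads contain no $\bullet$, replacing all later states of $\mathbf H$ by those of $\mathbf S$ again gives a model. So a total model $\mathbf S$ is stable iff no single state $S_t$ can be shrunk. Shrinking $S_t$ cannot violate a rule at time $t+1$, so this depends only on $S_{t-1}$ and $S_t$.

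For each of the $2^n$ traces $u$ of length $n$ over $\{p\}$, choose a good extension of $uu$. If the extensions for $u\ne v$ had the same state at time $n-1$, we could splice them there into a good extension of $uv$. But $uv$ violates $\varphi$. With $k$ auxiliary atoms there are $2^{k+1}$ states, so $k\ge n-1$. ∎
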